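# Fast Computation of the Joint Proximity Operator of the Quantum Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximity operator of a classical $\varphi$-divergence, taken jointly in its two arguments, reduces to scalar equations. For the quantum relative entropy of two $n\times n$ matrices, this reduction fails because the arguments do not commute. Standard high-accuracy methods then factorize a Hessian of order $n^2$ at every iteration. We give a randomized algorithm which computes the joint proximity operator, at any input, in $\widetilde O(n^{\omega+3/2})$ operations, where $\omega$ is an exponent of matrix multiplication. The dependence on the accuracy and on the scale parameter is polylogarithmic. Operations are counted in exact real arithmetic, with exact eigendecompositions at cubic cost. With ordinary matrix multiplication, the cost is $\widetilde O(n^{4.5})$, against $\widetilde O(n^{6.5})$ for dense interior-point methods. With fast multiplication, it is $\widetilde O(n^{3.88})$, whereas one Hessian has about $n^4$ entries. The same bound holds for the projection onto the quantum relative entropy cone, and for the quantum Jeffreys, Hellinger and $\mathrm I_\alpha$ divergences with $0<\alpha<1$. The proof combines a comparison between the Hessians of Lieb's trace functions with a fast solver for self-adjoint positive definite generalized Lyapunov equations.

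## 1 Introduction

Proximal splitting methods can handle a convex function once its proximity operator is available. El Gheche, Chierchia and Pesquet [1] determined this operator for classical $\varphi$-divergences viewed as functions of both arguments, and related it to epigraphical projections. Related results now cover general perspective functions [2, 3] and the exponential cone [4]. In each case, the computation comes down to solving scalar equations.

### 1.1 Quantum relative entropy

The matrix counterpart of the Kullback-Leibler divergence is $\operatorname{tr}X(\ln X-\ln Y)$. If $Y$ is fixed, this is a spectral function of $X$ plus a linear term, and proximal methods apply readily [5, 6]. If both matrices vary, two unknown eigenbases are coupled.

The joint problem can be treated by semidefinite approximation [7], or by interior-point methods based on the barrier of Fawzi and Saunderson [8]. The latter need $\widetilde O(\sqrt n)$ Newton steps. Each step ordinarily factorizes a dense matrix of order $n^2$, which takes $O(n^6)$ operations and $O(n^4)$ memory [9]. Savings are known when the two arguments are tied by special linear maps [10]. In exact arithmetic, one may instead run $O(n^2)$ conjugate gradient iterations per step. Even with Hessian-vector products at cost $\widetilde O(n^\omega)$, the total is then $\widetilde O(n^{\omega+5/2})$. We know of no better bound which holds for all inputs and is polylogarithmic in the accuracy.

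### 1.2 Related linear systems

After a diagonal scaling, the Hessian of a classical $\varphi$-divergence is a graph Laplacian. We show that, up to logarithmic factors, the corresponding quantum object is the operator of a generalized Lyapunov equation

$$B\xi+\xi B-\sum_{j=1}^mK_j\xi K_j=C.\tag{1}$$

Equations of this type also arise in stochastic control. The usual fast methods rely on low rank or on a well-conditioned splitting [11, 12].

Our solver adapts the repeated squaring scheme of Peng and Spielman for Laplacians [13], and the shift continuation of Ahmadinejad et al. for M-matrices [14]. The operators that replace Laplacians generate KMS-symmetric quantum Markov semigroups, for which Vernooij and Wirth obtained sum-of-squares representations [15]. Our samples have a product structure, as in tensor sketching [16].

### 1.3 Contributions

We prove the following, with all costs counted in the randomized exact-arithmetic model of Section 2.3.

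1. For $0<\alpha<1$, the Hessian of Lieb's function of exponent $\alpha$ is equivalent to a Hessian of exponent $1/2$. The constants depend only on $\alpha$ (Proposition 3.3).
2. Suppose that (1) has Hermitian coefficients of order $N$ and a positive definite operator. It can then be solved in $\widetilde O((N+m)N^\omega)$ operations, with polylogarithmic dependence on the conditioning (Theorem 3.7).
3. The Newton systems of the quantum relative entropy barrier can be solved in $\widetilde O(n^{\omega+1})$ operations (Theorem 3.8 and Remark 5.2).
4. The joint proximity operator and the projection onto the epigraph can be computed in $\widetilde O(n^{\omega+3/2})$ operations (Theorems 3.9 and 5.1). No assumption is made on the rank of the solution.

### 1.4 Organization

Section 2 sets up the problem, and Section 3 constructs the algorithm. Section 4 specializes it to the usual divergences. Section 5 deals with projections, and Section 6 discusses limitations. A probabilistic estimate is deferred to the appendix.

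### 1.5 Notation

The space $\mathbb H_N$ of Hermitian $N\times N$ matrices carries the trace inner product and the Frobenius norm $\|\cdot\|$. The spectral norm is $\|\cdot\|_{\rm op}$. The order $\preceq$ is used both for matrices and for self-adjoint operators on $\mathbb H_N$. A pair $(X,Y)\in\mathbb H_n^2$ is identified with $\rho=X\oplus Y\in\mathbb H_{2n}$, and $\mathbb E$ is the space of these block-diagonal matrices.

For $B\in\mathbb H_N$, set $\mathcal J_B\xi=B\xi+\xi B$. If $B\succ0$, then

$$\mathcal J_B^{-1}\xi=\int_0^\infty e^{-tB}\xi e^{-tB}\,dt,$$

so $\mathcal J_B^{-1}$ preserves positive semidefiniteness and positive definiteness. A *Kraus map* is a finite sum $\Phi\xi=\sum_jK_j\xi K_j$ with Hermitian $K_j$. Such a map is self-adjoint and preserves positive semidefiniteness.

## 2 Problem formulation

**Problem 2.1.** Let $D$ be one of the divergences defined below. Given $\bar\rho\in\mathbb E$ and $\gamma>0$, approximate

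$$\operatorname{prox}_{\gamma D}(\bar\rho)=\operatorname*{argmin}_{\rho\in\mathbb E}\ \gamma D(\rho)+\tfrac12\|\rho-\bar\rho\|^2 .$$

### 2.1 Considered class of divergences

For $0<\alpha<1$, let

$$\varphi_\alpha(\zeta)=\frac{1-\alpha+\alpha\zeta-\zeta^\alpha}{\alpha(1-\alpha)},\qquad c_\alpha=\frac{\sin\pi\alpha}{\pi\alpha(1-\alpha)},$$

and extend both by continuity to $\alpha\in[0,1]$. Then $1\le c_\alpha\le4/\pi$ and

$$\varphi_\alpha(\zeta)=c_\alpha\int_0^\infty\frac{(\zeta-1)^2}{\zeta+s}\,\frac{s^\alpha\,ds}{(1+s)^2}.\tag{2}$$

Indeed, both sides vanish at $1$ together with their first derivatives, and both have second derivative $\zeta^{\alpha-2}$.

Let $\rho\in\mathbb H_N$ have eigenvalues $r_1,\dots,r_N>0$, and write $K\in\mathbb C^{N\times N}$ in an orthonormal eigenbasis of $\rho$. The quasi-entropy of Petz [17] is

$$G_\alpha(\rho;K)=\sum_{i,j}|K_{ij}|^2\,r_j\,\varphi_\alpha(r_i/r_j).$$

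For $0<\alpha<1$, this is Lieb's function $\operatorname{tr}K^*\rho^\alpha K\rho^{1-\alpha}$ [18], up to a negative factor and a term linear in $\rho$. We set

$$D_\alpha(X,Y)=G_\alpha(X\oplus Y;K_0),\qquad K_0=\begin{pmatrix}0&I_n\\0&0\end{pmatrix}.$$

In particular,

$$D_1(X,Y)=\operatorname{tr}(X\ln X-X\ln Y-X+Y),\qquad D_0(X,Y)=D_1(Y,X).$$

Throughout, $D$ is either $D_\alpha$ with $\alpha\in[0,1]$, or the Jeffreys divergence $(D_0+D_1)/2$. It is extended by lower semicontinuity to positive semidefinite pairs, and by $+\infty$ elsewhere. It is convex, nonnegative and positively homogeneous, and $D(I)=0$.

### 2.2 Proximal splitting algorithms

Problem 2.1 is the step needed to apply the splitting algorithms used in [1] to

$$\operatorname*{minimize}_x\ D(\mathcal Ax+U,\mathcal Bx+V)+\sum_sR_s(T_sx),$$

where $\mathcal A$ and $\mathcal B$ are linear maps into $\mathbb H_n$. These algorithms tolerate summable errors. With a method that is polylogarithmic in the accuracy, requiring an error $O(k^{-2})$ at iteration $k$ adds only a factor polynomial in $\ln k$.

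### 2.3 Computational model

Real arithmetic, comparisons, square roots, exponentials, logarithms and standard Gaussian draws have unit cost. A Hermitian eigendecomposition of order $N$ is exact and costs $O(N^3)$. We fix $\omega\in[2,3]$ such that matrices of order $N$ can be multiplied in $O(N^\omega)$ operations. One may take $\omega=3$, or $\omega=2.372$ [19].

The notation $\widetilde O$ hides a polynomial in the logarithms of the dimension and of the parameters named in each statement. This polynomial does not depend on $\alpha$. The divided-difference formulas for matrix functions give a gradient of $D$, or a Hessian-vector product, in $O(n^3)$ operations [9, 20].

## 3 Main result

### 3.1 Comparison of Hessians

Fix $\rho\succ0$ and $H\in\mathbb H_N$, and define

$$Q_\alpha(K)=c_\alpha^{-1}\,\frac{d^2}{d\tau^2}G_\alpha(\rho+\tau H;K)\Big|_{\tau=0}.$$

For a finitely supported complex measure $\nu$ on $]0,+\infty[$, let

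$$\|\nu\|_\alpha^2=\int_0^\infty\Big|\int\frac{d\nu(x)}{\sigma+x}\Big|^2\,\frac{\sigma^\alpha\,d\sigma}{1+\sigma}.$$

The first lemma uses the integral representation of Lesniewski and Ruskai [21]. Its last part is a compatibility inequality of the kind established in [8].

**Lemma 3.1.**

(i) *We have $Q_\alpha(K)=\int_0^\infty s^\alpha h_s\,ds$, where $h_s\ge0$ does not depend on $\alpha$. If the spectrum of $\rho$ lies in $[1/\kappa,\kappa]$, then*

$$h_s\le8\kappa^5\|K\|^2\|H\|^2(1+s)^{-3}.$$

(ii) *In an eigenbasis of $\rho$,*

$$Q_\alpha(K)=2\sum_{i,j}r_i^\alpha r_j^{1-\alpha}\|\nu_{ij}\|_\alpha^2,\qquad
\nu_{ij}=\sum_k\Big(\frac{H_{ik}K_{kj}}{r_i}\,\delta_{r_k/r_i}-\frac{K_{ik}H_{kj}}{r_k}\,\delta_{r_j/r_k}\Big).\tag{3}$$

(iii) *The derivatives in the direction $H$ satisfy $|G_\alpha'''|\le3\,\|\rho^{-1/2}H\rho^{-1/2}\|_{\rm op}\,G_\alpha''$.*

*Proof.* Fix $s>0$. Put $\rho_\tau=\rho+\tau H$ and $b_\tau=\rho_\tau K-K\rho_\tau$, and define $\mathcal R_\tau Z=\rho_\tau Z+sZ\rho_\tau$ on $\mathbb C^{N\times N}$. By (2),

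$$G_\alpha(\rho_\tau;K)=c_\alpha\int_0^\infty q_s(\tau)\frac{s^\alpha\,ds}{(1+s)^2},\qquad q_s(\tau)=\langle b_\tau,\mathcal R_\tau^{-1}b_\tau\rangle .$$

Let $Z=\mathcal R_0^{-1}b_0$ and $w=b'-\mathcal R'Z$, where primes denote derivatives in $\tau$. Then $b_\tau=\mathcal R_\tau Z+\tau w$. Hence $q_s(\tau)$ is an affine function plus $\tau^2\langle w,\mathcal R_\tau^{-1}w\rangle$, and

$$q_s''(0)=2\langle w,\mathcal R_0^{-1}w\rangle,\qquad q_s'''(0)=-6\langle\mathcal R_0^{-1}w,\mathcal R'\mathcal R_0^{-1}w\rangle.\tag{4}$$

With $W_{ij}=K_{ij}/(r_i+sr_j)$, we have

$$w=H(K-Z)-(K+sZ)H=(1+s)(HW\rho-\rho WH).$$

Therefore $h_s=q_s''(0)/(1+s)^2$ equals

$$h_s=2\sum_{i,j}\frac1{r_i+sr_j}\Big|\sum_k\Big(\frac{H_{ik}K_{kj}\,r_j}{r_k+sr_j}-\frac{K_{ik}H_{kj}\,r_i}{r_i+sr_k}\Big)\Big|^2.$$

The bound in (i) follows from $r_i+sr_j\ge(1+s)/\kappa$ and $\|W\rho\|,\|\rho W\|\le\kappa^2\|K\|/(1+s)$. Together with (4), it justifies differentiation under the integral.

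Substituting $s=\sigma r_i/r_j$ in the term $(i,j)$ gives (ii). Finally, (iii) follows from (4) and $\pm\mathcal R'\preceq\|\rho^{-1/2}H\rho^{-1/2}\|_{\rm op}\mathcal R_0$. ∎

Formula (3) reduces the comparison of exponents to a scalar inequality.

**Lemma 3.2.** *Let $0<\alpha<1$ and $\beta=\alpha/2-1/4$. Then*

$$4\min(\alpha,1-\alpha)^2\,\|\nu\|_\alpha^2\le\|x^\beta\nu\|_{1/2}^2\le2\|\nu\|_\alpha^2 .$$

*Proof.* Let $\mathcal X$ be the intersection of $L^2(\sigma^{1/2}d\sigma)$ and $L^2(\sigma^{-1/2}d\sigma)$ on $]0,+\infty[$. Denote the two norms by $\|\cdot\|_+$ and $\|\cdot\|_-$. For $f\in\mathcal X$, pointwise minimization gives

$$\|f\|_\star^2:=\int_0^\infty|f|^2\frac{\sigma^{1/2}\,d\sigma}{1+\sigma}=\min_{f=f_1+f_2}\big(\|f_1\|_+^2+\|f_2\|_-^2\big).\tag{5}$$

The minimizers $f_1=f/(1+\sigma)$ and $f_2=\sigma f/(1+\sigma)$ belong to $\mathcal X$.

By the Paley-Wiener theorem for a strip [22], the Mellin transform $\hat f(z)=\int_0^\infty f(\sigma)\sigma^{z-1}d\sigma$ identifies $\mathcal X$ with the Hardy space $H^2$ of the strip $1/4<\operatorname{Re}z<3/4$. Up to a common constant, $\|f\|_-$ and $\|f\|_+$ are the $L^2$ norms of $\hat f$ on the two boundary lines.

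Since $|\beta|<1/4$, the function

$$u(z)=\frac{\sin\pi(z+\beta)}{\sin\pi z}$$

and its reciprocal are holomorphic and bounded on the closed strip. On the left and right boundary lines, with $y=\operatorname{Im}z$, the values of $|u|^2$ are

$$\frac{\sin^2(\pi\alpha/2)+\sinh^2\pi y}{1/2+\sinh^2\pi y}\quad\text{and}\quad\frac{\cos^2(\pi\alpha/2)+\sinh^2\pi y}{1/2+\sinh^2\pi y}.$$

Both lie in $[4\min(\alpha,1-\alpha)^2,\,2]$. Multiplication by $u$ thus defines a bijection $U$ of $\mathcal X$ which multiplies $\|\cdot\|_+^2$ and $\|\cdot\|_-^2$ by factors in this interval. Applying $U$ and $U^{-1}$ to the decompositions in (5) shows that the same holds for $\|\cdot\|_\star^2$.

Now consider the two elements of $\mathcal X$

$$f(\sigma)=\sigma^\beta\int\frac{d\nu(x)}{\sigma+x},\qquad g(\sigma)=\int\frac{x^\beta\,d\nu(x)}{\sigma+x}.$$

For $0<\operatorname{Re}z<1$, we have $\int_0^\infty\sigma^{z-1}(\sigma+x)^{-1}d\sigma=\pi x^{z-1}/\sin\pi z$. Hence $\hat g=u\hat f$. Since $\|f\|_\star=\|\nu\|_\alpha$ and $\|g\|_\star=\|x^\beta\nu\|_{1/2}$, the result follows. ∎

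**Proposition 3.3.** *Let $0<\alpha<1$ and $\beta=\alpha/2-1/4$. For all $\rho\succ0$, $H$ and $K$,*

$$4\min(\alpha,1-\alpha)^2\,Q_\alpha(K)\le Q_{1/2}(\rho^\beta K\rho^{-\beta})\le2\,Q_\alpha(K).$$

*The matrix $\rho^\beta K\rho^{-\beta}$ is held fixed during differentiation.*

*Proof.* Replacing $K_{ij}$ by $(r_i/r_j)^\beta K_{ij}$ in (3) replaces $\nu_{ij}$ by $(r_i/r_j)^\beta x^\beta\nu_{ij}$. Therefore

$$Q_{1/2}(\rho^\beta K\rho^{-\beta})=2\sum_{i,j}r_i^\alpha r_j^{1-\alpha}\|x^\beta\nu_{ij}\|_{1/2}^2,$$

and Lemma 3.2 applies to each term. ∎

### 3.2 Generalized Lyapunov equations

Fix $S\succ0$ in $\mathbb H_N$. With a self-adjoint operator $\Phi$ on $\mathbb H_N$, we associate

$$A_\Phi=\mathcal J_S^{-1}(\Phi S),\qquad\mathcal L_\Phi=\mathcal J_{A_\Phi}-\Phi .$$

Both depend linearly on $\Phi$, and $\mathcal L_\Phi S=0$. For a Kraus map, $\Phi$, $\mathcal J_{A_\Phi}$ and $\mathcal L_\Phi$ play the roles of the adjacency matrix, the degree matrix and the Laplacian of a graph.

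**Lemma 3.4.** *Let $\rho=S^2$, $H=\mathcal J_S\xi$ and $\Phi=K\,\cdot\,K^*+K^*\,\cdot\,K$. Then $\Phi$ is a Kraus map with two terms, and*

$$Q_{1/2}(K)=\pi\langle\xi,\mathcal L_\Phi\xi\rangle.$$

*In particular, $\mathcal L_\Psi\succeq0$ for every Kraus map $\Psi$.*

*Proof.* The two Hermitian coefficients of $\Phi$ are $(K+K^*)/\sqrt2$ and $(K-K^*)/(\mathrm i\sqrt2)$.

Let $S_\tau=(\rho+\tau H)^{1/2}$. Differentiating $S_\tau^2$ twice at $0$ gives $S'=\xi$ and $\mathcal J_SS''=-2\xi^2$. Up to an affine function of $\tau$, $G_{1/2}$ equals $-4\operatorname{tr}K^*S_\tau KS_\tau=-2\langle S_\tau,\Phi S_\tau\rangle$. Thus

$$G_{1/2}''=-4\langle\xi,\Phi\xi\rangle-4\langle S'',\mathcal J_SA_\Phi\rangle=-4\langle\xi,\Phi\xi\rangle+8\operatorname{tr}A_\Phi\xi^2=4\langle\xi,\mathcal L_\Phi\xi\rangle .$$

Divide by $c_{1/2}=4/\pi$. The last assertion follows by taking $K$ Hermitian and summing. ∎

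Each square in (3) involves only one row and one column of $K$. For this reason about $N$ random terms suffice to approximate a Laplacian, although a general Kraus map has $N^2$ terms.

**Lemma 3.5.** *Let $V$ be a random Hermitian matrix whose entries are polynomials of degree at most three in independent standard Gaussian variables. Set $\Psi\xi=\mathsf E[V\xi V]$. Let $\eta,\delta\in\,]0,1/2]$ and*

$$M=\big\lceil C_0N\eta^{-2}\ln^4(N/(\eta\delta))\big\rceil,$$

*where $C_0$ is a large absolute constant. Draw independent copies $V_1,\dots,V_M$ of $V$, and set $\Phi\xi=M^{-1}\sum_lV_l\xi V_l$. With probability at least $1-\delta$,*

$$(1-\eta)\mathcal L_\Psi\preceq\mathcal L_\Phi\preceq(1+\eta)\mathcal L_\Psi,\qquad A_\Phi\preceq(1+\eta)A_\Psi.\tag{6}$$

*Proof.* Work in an eigenbasis of $S$, with eigenvalues $s_i$. Let $v_{ij}\in\mathbb R^{4N}$ collect the real and imaginary parts of rows $i$ and $j$ of $V$. Appendix A shows that, with probability at least $1-\delta$, the empirical second-moment matrix of every $v_{ij}$ lies between $1-\eta$ and $1+\eta$ times its expectation. Assume that this event holds.

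Fix any $\xi$. By Lemma 3.4 and (3), the number $\langle\xi,\mathcal L_{V\cdot V}\xi\rangle$ is a sum over $(i,j)$ of deterministic positive semidefinite quadratic forms in $v_{ij}$. Comparing empirical averages with expectations proves the first part of (6).

Similarly, for $w\in\mathbb C^N$, the number $w^*VSVw=\sum_is_i|(Vw)_i|^2$ is a sum of such forms. Hence $\Phi S\preceq(1+\eta)\Psi S$. Applying $\mathcal J_S^{-1}$ proves the second part. ∎

We will need one more observation. For a Kraus map $\Phi$ and $B\succ0$,

$$\mathcal J_B-\Phi\succeq\vartheta\mathcal J_B\quad\Longrightarrow\quad\pm\Phi\preceq(1-\vartheta)\mathcal J_B.\tag{7}$$

To see this, split $\xi$ into its positive and negative parts, which gives $|\langle\xi,\Phi\xi\rangle|\le\langle|\xi|,\Phi|\xi|\rangle$. On the other hand, $\langle\xi,\mathcal J_B\xi\rangle=2\operatorname{tr}B\xi^2$ is unchanged when $\xi$ is replaced by $|\xi|$.

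**Lemma 3.6.** *Let $\mathcal M=\mathcal J_B-\Phi$, where $B\succ0$ and $\Phi$ is a Kraus map with $m$ terms. Suppose that we are given $S\succ0$ with $\mathcal MS\succ0$, and $\vartheta\in\,]0,1/2]$ with $\mathcal M\succeq\vartheta\mathcal J_B$. One can construct a self-adjoint operator $\mathcal P$ which satisfies*

$$\tfrac13\mathcal M^{-1}\preceq\mathcal P\preceq2\mathcal M^{-1}\tag{8}$$

*with probability at least $1-\delta$. The construction and each application of $\mathcal P$ cost $\widetilde O((N+m)N^\omega)$, with logarithmic factors in $1/\vartheta$ and $1/\delta$.*

*Proof.* Let $d=\lceil\log_{4/3}(1/\vartheta)\rceil$ and $\eta=1/(20d)$. Starting from $\mathcal M_0=\mathcal M$, we build operators $\mathcal M_k=\mathcal J_k-\Phi_k$ for $k\le d$. Here $\mathcal J_k=\mathcal J_{B_k}$ with $B_k\succ0$, $\Phi_k$ is a Kraus map, and $\mathcal M_kS\succ0$.

*Squaring.* Put $\Psi=\Phi_k\mathcal J_k^{-1}\Phi_k$ and $\mathcal M_k'=\mathcal J_k-\Psi$. Then

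$$\mathcal M_k'S=(\operatorname{Id}+\Phi_k\mathcal J_k^{-1})\mathcal M_kS\succ0 .$$

Consequently $E=B_k-A_\Psi=\mathcal J_S^{-1}(\mathcal M_k'S)$ is positive definite, and $\mathcal M_k'=\mathcal L_\Psi+\mathcal J_E$.

*Sampling.* Write $\Phi_k\xi=\sum_jK_j\xi K_j$. Let $G$ and $G'$ be independent copies of $\sum_jg_jK_j$, where the $g_j$ are independent standard Gaussians.

Let $b_i$ be the eigenvalues of $B_k$. The Cauchy matrix $(1/(b_i+b_j))_{i,j}$ is positive semidefinite. Independently of $G$ and $G'$, draw a centered real Gaussian vector with this covariance. Let $\Gamma$ be the matrix which is diagonal in the eigenbasis of $B_k$ and has this vector as its diagonal. Then

$$\mathsf E[G\xi G]=\Phi_k\xi,\qquad\mathsf E[\Gamma\xi\Gamma]=\mathcal J_k^{-1}\xi.$$

Thus $W=G\Gamma G'$ satisfies $\mathsf E[W\xi W^*]=\Psi\xi$. Since $W$ and $W^*$ have the same law, the Hermitian matrix

$$V=\tfrac12\big((1-\mathrm i)W+(1+\mathrm i)W^*\big)$$

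satisfies $\mathsf E[V\xi V]=\Psi\xi$.

Let $\Phi_{k+1}$ be given by Lemma 3.5, with failure probability $\delta/d$, and set $B_{k+1}=A_{\Phi_{k+1}}+E\succ0$. Then $\mathcal M_{k+1}=\mathcal L_{\Phi_{k+1}}+\mathcal J_E$, so $\mathcal M_{k+1}S=\mathcal M_k'S\succ0$. By (6),

$$(1-\eta)\mathcal M_k'\preceq\mathcal M_{k+1}\preceq(1+\eta)\mathcal M_k',\qquad\mathcal J_{k+1}\preceq(1+\eta)\mathcal J_k.\tag{9}$$

With probability at least $1-\delta$, this holds at all levels.

*Progress.* Suppose that $\mathcal M_k\succeq\vartheta_k\mathcal J_k$ with $0<\vartheta_k\le1/2$. By (7),

$$\mathcal M_k'\succeq\big(1-(1-\vartheta_k)^2\big)\mathcal J_k\succeq\tfrac32\vartheta_k\mathcal J_k.$$

Then (9) gives $\mathcal M_{k+1}\succeq\frac43\vartheta_k\mathcal J_{k+1}$. It follows that $\mathcal M_d\succeq\frac12\mathcal J_d$, and (7) gives $\mathcal M_d\preceq\frac32\mathcal J_d$.

*Inversion.* We use the identity from [13]

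$$\mathcal M_k^{-1}=\tfrac12\Big(\mathcal J_k^{-1}+(\operatorname{Id}+\mathcal J_k^{-1}\Phi_k)(\mathcal M_k')^{-1}(\operatorname{Id}+\Phi_k\mathcal J_k^{-1})\Big).$$

Set $\mathcal P_d=\mathcal J_d^{-1}$. Define $\mathcal P_k$ by the right-hand side above, with $\mathcal P_{k+1}$ in place of $(\mathcal M_k')^{-1}$. Backward induction with (9) yields

$$\tfrac12(1+\eta)^{-d}\mathcal M^{-1}\preceq\mathcal P_0\preceq\tfrac32(1-\eta)^{-d}\mathcal M^{-1},$$

so $\mathcal P=\mathcal P_0$ satisfies (8).

*Cost.* If $\Phi_k$ has $m_k$ terms, all the matrices $G$ and $G'$ at level $k$ come from one product of a $2M\times m_k$ matrix with an $m_k\times N^2$ matrix. Since $M=\widetilde O(N)$, blockwise multiplication costs $\widetilde O((N+m_k)N^\omega)$. The remaining work at that level is $O(M+m_k)$ matrix products and $O(1)$ eigendecompositions. Applying $\mathcal P_0$ requires $O(1)$ applications of each $\Phi_k$ and each $\mathcal J_k^{-1}$. Finally, $m_0=m$ and $m_k=M$ for $k\ge1$. ∎

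The matrix $S$ need not be known in advance.

**Theorem 3.7.** *Let $B,K_1,\dots,K_m\in\mathbb H_N$, and let $\mathcal M$ be the operator on the left of (1). Suppose that $\mu>0$ and $\chi\ge2$ are given, with $\mathcal M\succeq\mu\operatorname{Id}$ and $\|B\|_{\rm op}\le\chi\mu$.*

*One can construct a self-adjoint $\mathcal P$ satisfying (8) with probability at least $1-\delta$. On this event, (1) can be solved for any $C\in\mathbb H_N$ with relative error $\varepsilon$ in the norm defined by $\mathcal M$. The construction, each application of $\mathcal P$, and each solution cost $\widetilde O((N+m)N^\omega)$, with logarithmic factors in $\chi$, $1/\delta$ and $1/\varepsilon$.*

*Proof.* Normalize $\mu=1$ and write $\mathcal M=\mathcal J_B-\Phi$. Testing $\mathcal M$ on rank-one projections shows that $B\succ0$, and (7) gives $\mathcal M\preceq4\chi\operatorname{Id}$. For $\sigma\ge0$, let

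$$\mathcal M_\sigma=\mathcal M+\sigma\operatorname{Id}=\mathcal J-\Phi,\qquad\mathcal J=\mathcal J_{B+\sigma I/2}.$$

Then $\mathcal M_\sigma\succeq\mathcal J/(2\chi)$. By (7), the series $\mathcal M_\sigma^{-1}=\sum_{k\ge0}(\mathcal J^{-1}\Phi)^k\mathcal J^{-1}$ converges. Hence $\mathcal M_\sigma^{-1}$ preserves positive definiteness.

Start from $\sigma=4\chi$, halve $\sigma$ until it is at most $1$, and finish with $\sigma=0$. Consecutive operators $\mathcal M_\sigma$ are within a factor $2$ of each other. At each stage we have an operator $\mathcal P'$ with

$$\tfrac16\mathcal M_\sigma^{-1}\preceq\mathcal P'\preceq2\mathcal M_\sigma^{-1}.$$

At the first stage this is $\operatorname{Id}/\sigma$, and later it is the output of the preceding stage. The iteration

$$\xi\leftarrow\xi+\tfrac12\mathcal P'(C-\mathcal M_\sigma\xi)\tag{10}$$

contracts the error by $11/12$ in the norm defined by $\mathcal M_\sigma$.

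Run (10) from $0$ with $C=I$. After $O(\ln(N\chi))$ steps, it gives $S$ with $\|\mathcal M_\sigma S-I\|\le1/2$. Thus $\mathcal M_\sigma S\succ0$, and therefore $S\succ0$. Lemma 3.6 now provides the output of the stage.

There are $O(\ln\chi)$ stages, among which we divide the failure probability. A last use of (10) solves (1). ∎

### 3.3 Newton systems

From now on, $N=2n$.

**Theorem 3.8.** *Let $\rho\in\mathbb E$ have its spectrum in $[1/\kappa,\kappa]$, and let $a,b\ge0$. Consider the operator on $\mathbb E$*

$$\mathcal H=a\nabla^2D(\rho)+b\operatorname{Id}+\nabla^2(-\ln\det)(\rho).$$

*Let $\ell\ge\ln(32(1+a)n\kappa^7)$. One can construct a self-adjoint operator $\mathcal P$ on $\mathbb E$ which satisfies*

$$(36\ell^2)^{-1}\mathcal H^{-1}\preceq\mathcal P\preceq\mathcal H^{-1}\tag{11}$$

*with probability at least $1-\delta$. The construction and each application cost $\widetilde O(n^{\omega+1})$, with logarithmic factors in $\kappa$, $1+a$, $1+b$ and $1/\delta$.*

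*With the same probability, a system with operator $\mathcal H$ can be solved to relative error $\varepsilon$ in the $\mathcal H$-norm in $\widetilde O(n^{\omega+1})$ operations, with a further factor $\ln(2/\varepsilon)$.*

*Proof.* First take $D=D_\alpha$. For $H\in\mathbb E$,

$$\langle H,\mathcal HH\rangle=ac_\alpha Q_\alpha(K_0)+R,\qquad R=b\|H\|^2+\|\rho^{-1/2}H\rho^{-1/2}\|^2\ge\kappa^{-2}\|H\|^2.$$

*Moving the exponent away from the endpoints.* Note that $\ell>3$. Let $\alpha'$ be the point of $[1/\ell,1-1/\ell]$ nearest to $\alpha$. On $[e^{-\ell},e^\ell]$, the weights $s^\alpha$ and $s^{\alpha'}$ are within a factor $e$ of each other.

By Lemma 3.1(i), the rest of the half-line contributes at most $16n\kappa^5e^{-\ell}\|H\|^2$ to either $Q_\alpha(K_0)$ or $Q_{\alpha'}(K_0)$. After multiplication by $ac_\alpha$, this is at most $R$. Therefore

$$e^{-1}\langle H,\mathcal HH\rangle\le ac_\alpha Q_{\alpha'}(K_0)+R\le e\,\langle H,\mathcal HH\rangle.\tag{12}$$

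*Passing to a Lyapunov operator.* Set

$$S=\rho^{1/2},\qquad\beta=\frac{\alpha'}2-\frac14,\qquad K=\rho^\beta K_0\rho^{-\beta},\qquad E=b\rho+\rho^{-1}.$$

Let $\Phi$ be as in Lemma 3.4, and define $\mathcal M=\pi ac_\alpha\mathcal L_\Phi+\mathcal J_E$. For $H=\mathcal J_S\xi$, in an eigenbasis of $S$,

$$R=\sum_{i,j}|\xi_{ij}|^2\big(b(s_i+s_j)^2+(s_i^{-1}+s_j^{-1})^2\big).$$

Thus $R/2\le\langle\xi,\mathcal J_E\xi\rangle\le R$. Moreover, by Lemma 3.4 and Proposition 3.3,

$$4\ell^{-2}Q_{\alpha'}(K_0)\le\pi\langle\xi,\mathcal L_\Phi\xi\rangle\le2Q_{\alpha'}(K_0).$$

Combining these bounds with (12), we obtain

$$\ell^{-2}\mathcal H\preceq\mathcal J_S^{-1}\mathcal M\mathcal J_S^{-1}\preceq6\mathcal H\quad\text{on }\mathbb E.\tag{13}$$

For the Jeffreys divergence, (13) holds with the average of the two operators $\mathcal M$ built for $\alpha=0$ and $\alpha=1$.

*Applying the solver.* On $\mathbb H_N$, the operator $\mathcal M$ has the form (1) with at most four terms $K_j$. It satisfies $\mathcal M\succeq(2/\kappa)\operatorname{Id}$, and the norm of its coefficient $B$ is polynomially bounded in $n$, $\kappa$, $1+a$ and $1+b$. Let $\mathcal P_0$ be given by Theorem 3.7.

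Both $\mathcal M$ and $\mathcal J_S$ leave $\mathbb E$ invariant. If $\Pi$ is the orthogonal projection onto $\mathbb E$, then (8) and (13) show that

$$\mathcal P=(2\ell^2)^{-1}\,\Pi\mathcal J_S\mathcal P_0\mathcal J_S$$

satisfies (11). To solve $\mathcal HH=C$, take the smallest admissible $\ell$ and repeat $H\leftarrow H+\mathcal P(C-\mathcal HH)$, starting from $0$, for $O(\ell^2\ln(2/\varepsilon))$ steps. ∎

### 3.4 Computation of the proximity operator

By homogeneity, $\operatorname{prox}_{\gamma D}(c\bar\rho)=c\operatorname{prox}_{(\gamma/c)D}(\bar\rho)$ for $c>0$. Also, $\operatorname{prox}_{\gamma D}(0)=0$. We may therefore normalize $\|\bar\rho\|=1$. On positive definite pairs, define

$$F(\rho)=\gamma D(\rho)+\tfrac12\|\rho-\bar\rho\|^2,\qquad f_0(\rho)=\tfrac12\|\rho\|^2-\ln\det\rho,\qquad f_t=tF+f_0 .$$

> **Algorithm 1** (for $\|\bar\rho\|=1$)
>
> **Initialization.** Set $t_*=9N/\varepsilon^2$, $\kappa=6Nt_*$, $\ell=\ln(32(1+\gamma t_*)n\kappa^7)$ and $\Lambda=36\ell^2$.
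> Set $\theta=1/(40\Lambda^2\sqrt N)$, $t=1/(16\Lambda\sqrt N)$ and $\rho=I$.
>
> **While** $t<t_*$:
> 1. Construct $\mathcal P$ for $\nabla^2f_t(\rho)$ by Theorem 3.8, with $a=t\gamma$ and $b=t+1$.
> 2. Set $\rho\leftarrow\rho-\mathcal P\nabla f_t(\rho)$.
> 3. Set $t\leftarrow(1+\theta)t$.
>
> **Return** $\rho$.

**Theorem 3.9.** *Let $D$ be as in Section 2.1. Let $\bar\rho\in\mathbb E\setminus\{0\}$, $\gamma>0$ and $\varepsilon,\delta\in\,]0,1/2]$. With probability at least $1-\delta$, Algorithm 1, after rescaling, returns a positive definite pair $\rho$ such that*

$$\|\rho-\operatorname{prox}_{\gamma D}(\bar\rho)\|\le\varepsilon\|\bar\rho\|.$$

*In the model of Section 2.3, it uses $\widetilde O(n^{\omega+3/2})$ operations and $\widetilde O(n^3)$ memory. The logarithmic factors are in $n$, $1/\varepsilon$, $1/\delta$ and $1+\gamma/\|\bar\rho\|$.*

*Proof.* *Self-concordance.* For a direction $H$, let $p=t\gamma D''$ and $q=\|\rho^{-1/2}H\rho^{-1/2}\|^2$. By Lemma 3.1(iii),

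$$|f_t'''|\le3p\sqrt q+2q^{3/2}\le2(p+q)^{3/2}\le2(f_t'')^{3/2}.$$

The function $f_t$ is also strongly convex and tends to $+\infty$ at the boundary. It is thus standard self-concordant and has a unique minimizer $\rho_t$.

Let $\|\cdot\|_\rho$ be the norm defined by $\nabla^2f_t(\rho)$, and let $\lambda_t(\rho)$ be the dual norm of $\nabla f_t(\rho)$. We use two standard facts [23, Chapter 5].

- If $r=\|H\|_\rho<1$, then $\rho+H\succ0$, and $\nabla^2f_t(\rho+H)$ lies between $(1-r)^2$ and $(1-r)^{-2}$ times $\nabla^2f_t(\rho)$.
- If $\lambda_t(\rho)<1$, then $\|\rho-\rho_t\|_\rho\le\lambda_t(\rho)/(1-\lambda_t(\rho))$.

*Bounds near the path.* Pair the equation $\nabla f_t(\rho_t)=0$ with $\rho_t$. By Euler's identity and $D\ge0$,

$$t\|\rho_t\|(\|\rho_t\|-1)+\|\rho_t\|^2\le N,$$

so $\|\rho_t\|\le\sqrt N$. Next, pair the same equation with $I$. Convexity and homogeneity give $\langle\nabla D(\rho_t),I\rangle\le D(I)=0$, whence $\operatorname{tr}\rho_t^{-1}\le(2t+1)N$.

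If $\lambda_t(\rho)\le1/8$, the second fact gives $\frac67\rho\preceq\rho_t\preceq\frac87\rho$. Therefore

$$\|\rho\|\le2\sqrt N,\qquad\rho\succeq\frac{I}{2N(2t+1)}.\tag{14}$$

For $t<t_*$, the spectrum of such a point lies in $[1/\kappa,\kappa]$, so Theorem 3.8 applies.

*Invariant.* Assume that every construction of $\mathcal P$ succeeds. We show that $\lambda_t(\rho)\le\bar\lambda:=1/(8\Lambda)$ initially and after each pass. Initially $\nabla f_t(I)=t(I-\bar\rho)$, so $\lambda_t(I)\le2t\sqrt N=\bar\lambda$.

In step 2, write $g=\nabla f_t(\rho)$, $\mathcal H=\nabla^2f_t(\rho)$ and $H=-\mathcal Pg$. By (11), $\|H\|_\rho\le\bar\lambda$, and $g+\mathcal HH$ has dual norm at most $(1-1/\Lambda)\bar\lambda$. Integrating the Hessian bounds shows that $\nabla f_t(\rho+H)-g-\mathcal HH$ has dual norm at most $\bar\lambda^2/(1-\bar\lambda)$. Thus

$$\lambda_t(\rho+H)\le\frac{\bar\lambda}{1-\bar\lambda}\Big(1-\frac1\Lambda+\frac{\bar\lambda}{1-\bar\lambda}\Big)\le\bar\lambda-\frac5{56\Lambda^2}.$$

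Now let $\rho$ denote the new point, and let $t'=(1+\theta)t$. We have

$$\nabla f_{t'}=(1+\theta)\nabla f_t-\theta\nabla f_0,\qquad\nabla^2f_{t'}\succeq\nabla^2f_t\succeq\nabla^2f_0.$$

By (14), the squared dual norm of $\nabla f_0(\rho)$ with respect to $\nabla^2f_0(\rho)$ is

$$\sum_i\frac{(r_i^2-1)^2}{r_i^2+1}\le\|\rho\|^2+N\le5N.$$

Step 3 therefore increases the decrement by at most $\theta(1/8+\sqrt{5N})\le3/(40\Lambda^2)$. Since $3/40<5/56$, the invariant is preserved.

*Accuracy.* Let $\rho^*=\operatorname{prox}_{\gamma D}(\bar\rho)$. Then $\rho^*\succeq0$, and $\|\rho^*\|\le1$ by nonexpansiveness. Since $F$ is $1$-strongly convex,

$$\tfrac12\|\rho_t-\rho^*\|^2\le\langle\nabla F(\rho_t),\rho_t-\rho^*\rangle=\frac1t\langle\rho_t^{-1}-\rho_t,\rho_t-\rho^*\rangle\le\frac{N+1/4}t .$$

Moreover, $\|\rho-\rho_t\|\le t^{-1/2}\|\rho-\rho_t\|_\rho\le t^{-1/2}$. At termination, $\|\rho-\rho^*\|\le3\sqrt{N/t}\le\varepsilon$.

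*Cost.* The number of passes is $\widetilde O(\sqrt n)$ and is known in advance. We divide the failure probability equally among them, use fresh randomness at each pass, and abort if a required positivity or spectral bound fails. Each pass costs $\widetilde O(n^{\omega+1})$ and stores $\widetilde O(n)$ matrices of order $2n$. ∎

## 4 Examples

For a scalar function $f$, let $\mathrm df(X)[Z]$ be the derivative of the associated matrix function at $X$ in the direction $Z$. In an eigenbasis of $X$, it multiplies the entries of $Z$ by the first divided differences of $f$.

### 4.1 Quantum relative entropy and Jeffreys divergence

The gradient used by Algorithm 1 is

$$\nabla D_1(X,Y)=(\ln X-\ln Y)\oplus\big(I-\mathrm d\ln(Y)[X]\big).$$

The Kraus map in Theorem 3.8 acts by

$$\xi_1\oplus\xi_2\longmapsto T\xi_2T^*\oplus T^*\xi_1T,\qquad T=X^\beta Y^{-\beta},\qquad\beta=\frac14-\frac1{2\ell}.$$

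For $D_0$, the sign of $\beta$ is reversed. The Jeffreys divergence uses both maps.

The function $\widetilde D(X,Y)=\operatorname{tr}X(\ln X-\ln Y)$ differs from $D_1$ by a linear term, so

$$\operatorname{prox}_{\gamma\widetilde D}(\bar X,\bar Y)=\operatorname{prox}_{\gamma D_1}(\bar X-\gamma I,\bar Y+\gamma I).$$

### 4.2 Hellinger and $\mathrm I_\alpha$ divergences

For $0<\alpha<1$,

$$\alpha(1-\alpha)D_\alpha(X,Y)=\operatorname{tr}\big(\alpha X+(1-\alpha)Y-X^\alpha Y^{1-\alpha}\big)$$

is the matrix version of the $\mathrm I_\alpha$ divergence in [1]. On density matrices, the Petz-Rényi divergence of order $\alpha$ is an increasing function of it.

The case $\alpha=1/2$ gives the Hellinger divergence $D_{1/2}(X,Y)=2\|X^{1/2}-Y^{1/2}\|^2$. Here Lemma 3.4 identifies the Hessian exactly, and Proposition 3.3 is not needed.

## 5 Connection with epigraphical projections

Let $\widetilde D=D+\langle C,\cdot\rangle$, where $C=0$ or $C=I\oplus(-I)$. Its epigraph is a closed convex cone. For $D=D_1$ and the second choice of $C$, this is the quantum relative entropy cone.

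**Theorem 5.1.** *Let $\bar p\in\mathbb E\times\mathbb R$ and $\varepsilon,\delta\in\,]0,1/2]$. With probability at least $1-\delta$, the projection of $\bar p$ onto $\operatorname{epi}\widetilde D$ can be computed with error at most $\varepsilon\|\bar p\|$. In the model of Section 2.3, this takes $\widetilde O(n^{\omega+3/2})$ operations, with logarithmic factors in $n$, $1/\varepsilon$ and $1/\delta$.*

*Proof.* Normalize $\bar p=(\bar\rho,\bar z)$ to have norm one, and let $p^*$ be its projection. For $\gamma>0$ and $p=(\rho,z)$, the Lagrangian

$$L(p,\gamma)=\tfrac12\|p-\bar p\|^2+\gamma(\widetilde D(\rho)-z)$$

is minimized at

$$p_\gamma=\big(\operatorname{prox}_{\gamma D}(\bar\rho-\gamma C),\ \bar z+\gamma\big).$$

By homogeneity, the minimum is $g(\gamma)=(1-\|p_\gamma\|^2)/2$. The function $g$ is concave. Slater's condition gives $\sup g=g^*:=\|p^*-\bar p\|^2/2$, and strong convexity gives

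$$\tfrac12\|p_\gamma-p^*\|^2\le L(p^*,\gamma)-g(\gamma)\le g^*-g(\gamma).\tag{15}$$

We have $\gamma-1\le\|p_\gamma\|\le1+\gamma\sqrt{N+1}$. Hence $g\le0$ on $[2,+\infty[$, while $\liminf_{\gamma\to0}g(\gamma)\ge0$. It therefore suffices to maximize $g$ on $]0,2]$.

Moreover, $|g|=O(N)$ on $]0,3]$. Let $\eta>0$ be small. By concavity, restricting to $[\eta,2]$ loses $O(N\eta)$, and $g$ is $O(N/\eta)$-Lipschitz on that interval.

Theorem 3.9 evaluates $p_\gamma$ and $g(\gamma)$ to accuracy $\eta$. If the argument of the proximity operator has norm below $\eta$, we simply use zero as its value. We apply trisection to $g$ on $[\eta,2]$. By concavity, each inexact comparison lowers the maximum over the retained interval by at most $2\eta$.

After $O(\ln(N/\eta))$ steps, we obtain $\gamma$ with $g^*-g(\gamma)=O(N\eta\ln(N/\eta))$. Take $\eta=c(\varepsilon/N)^3$, with a small absolute constant $c$, and conclude by (15). ∎

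**Remark 5.2.** Consider the barrier $-\ln u-\ln\det\rho$ of [8], where $u=z-\widetilde D(\rho)$. Its Hessian in the direction $(H,\dot z)$ is

$$u^{-2}\big(\dot z-\langle\nabla\widetilde D(\rho),H\rangle\big)^2+\langle H,\mathcal HH\rangle,$$

where $\mathcal H$ is the operator of Theorem 3.8 with $a=1/u$ and $b=0$. A triangular change of variables separates the two terms. The inverse Hessian product used by conic solvers [9] can thus be approximated in $\widetilde O(n^{\omega+1})$ operations per right-hand side. The additional linear constraints of a general conic program still have their own cost.

## 6 Conclusion

The joint proximity operator of the quantum relative entropy, and the projection onto its cone, can be computed to high accuracy without forming a Hessian. Up to logarithmic factors, the Newton operator is a noncommutative Laplacian plus a Lyapunov term. Operators of this kind can be sparsified and inverted by repeated squaring.

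These are operation counts in exact arithmetic. We have not optimized the logarithmic factors, analyzed rounding errors or run numerical experiments. The chi-square divergence and the Rényi orders above one are not covered: for those exponents, the multiplier in Lemma 3.2 vanishes in the closed strip. Whether $\widetilde O(n^\omega)$ operations suffice remains open.

## Appendix A. Second-moment estimate for Lemma 3.5

Fix $(i,j)$. Restrict $v_{ij}$ to the range of its second-moment matrix and normalize it. This gives a vector $y\in\mathbb R^r$ with $r\le4N$ and $\mathsf E[yy^\top]=I$. There is nothing to prove if $r=0$.

Every linear form in $y$ is a Gaussian polynomial of degree at most three. For such a polynomial $f$, hypercontractivity [24, Chapter 5] gives $\|f\|_{L^q}\le(q-1)^{3/2}\|f\|_{L^2}$ for $q\ge2$. Set

$$p=2\big\lceil\ln(60N^2M/(\eta\delta))\big\rceil,\qquad L=4eN(2p)^3 .$$

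The $L^p$ norm of $\|y\|^2$ is at most $4N(2p)^3$. By Markov's inequality, $\mathsf P(\|y\|^2>L)\le e^{-p}$.

Let $\tilde y=y\,\mathbf 1_{\{\|y\|^2\le L\}}$. For a unit vector $w$, the Cauchy-Schwarz inequality and hypercontractivity give

$$0\le1-\mathsf E(w^\top\tilde y)^2\le27e^{-p/2}\le\eta/2 .$$

The matrix Chernoff inequality [25, Theorem 1.1] applies to $M$ independent copies of $\tilde y\tilde y^\top$, which are positive semidefinite with norm at most $L$. It shows that their average has its spectrum in $[1-\eta,1+\eta]$, except with probability at most $2r\exp(-c\eta^2M/L)$. Here $c>0$ is an absolute constant.

Since $p=O(\ln C_0+\ln(N/(\eta\delta)))$, this probability is at most $\delta/(2N^2)$ when $C_0$ is large enough. The probability that any sample is truncated, for any pair $(i,j)$, is at most $N^2Me^{-p}\le\delta/2$. A union bound completes the proof. ∎
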